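# The Price of Bayesian Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moran, Schefler and Shafer proved that a class is learnable under pure differential privacy exactly when it has an interpolating learner whose posterior stays within Rényi divergence $O(\log m)$ of a fixed prior and whose expected loss is $O(\sqrt{\log m/m})$. We prove a sharp form of this theorem. For every such class over a countable domain, a single stable learner attains the optimal realizable loss $O(\mathrm{VC}/m)$ and the optimal agnostic excess loss $O(\sqrt{\mathrm{VC}/m})$. For large $m$, its divergence is within a universal constant factor of the best possible for that class. We also determine the optimal parameters of stability boosting.

Finally, we show that the fractional clique dimension, whose finiteness characterizes these classes, gives no bound on the coefficient of $\log m$. For every $k\ge3$ we construct a class of fractional clique dimension at most $10$ whose fractional clique numbers are at least $\lfloor m/k\rfloor^{k/2}$. This answers a question of Alon, Moran, Schefler and Yehudayoff in the negative.

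## 1 Introduction

Many notions of algorithmic stability compare the *posterior* $A(S)$, the distribution of the hypothesis that a rule $A$ outputs on a sample $S$, with a *prior* $\mathcal P$ chosen before the sample is seen. Moran, Schefler and Shafer [MSS23] call these notions Bayesian. They call them *distribution-independent* (DI) when one prior must serve all populations.

The main theorem of [MSS23] identifies three properties of a class $\mathcal H$:

- learnability under pure differential privacy (DP);
- finiteness of the fractional clique dimension $\mathrm{CD}^\star(\mathcal H)$;
- learnability by a DI Rényi-stable rule of order $\alpha\in[1,\infty]$.

Their stable rule interpolates its $m$ examples, has divergence $O(\log m)$, and has expected loss $O(\sqrt{\log m/m})$ on realizable populations. The hidden constants depend on the class.

This leaves two quantitative questions. How much accuracy must a stable learner give up? And what determines the divergence it needs?

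For the second question, the theorem suggests $\mathrm{CD}^\star(\mathcal H)$. The coefficient of $\log m$ in [MSS23] comes from the degree of a polynomial bounding the fractional clique numbers $\omega_m^\star$. Alon, Moran, Schefler and Yehudayoff [AMSY24, Section 2.1] asked whether this degree can be bounded in terms of $\mathrm{CD}^\star(\mathcal H)$ alone, in analogy with the Sauer–Shelah–Perles lemma.

### 1.1 Our Contribution

Our first result shows that stability costs only a constant factor in accuracy, and it identifies the divergence required.

**Theorem (Informal Version of Theorem 2.1).** *Every pure DP learnable class has an interpolating DI-stable learner with the optimal realizable and agnostic rates. For large $m$ its divergence, of every order, is at most a universal constant times $\log\omega_m^\star$. Every learner with polynomially small loss needs KL divergence $\Omega(\log\omega^\star_m)$.*

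The argument also gives a tight form of the boosting theorem of [MSS23].

**Theorem (Informal Version of Theorem 2.2).** *A weak learner with advantage $\gamma$ and KL divergence $b$ yields a learner with optimal rates and max-divergence $O(b\gamma^{-2}\log m)$.*

**Table 1.** Guarantees for pure DP learnable classes. Here $v$ is the VC dimension and $d$ is one plus the representation dimension. Constants in the last column are universal.

| | [MSS23] | This paper |
|---|---|---|
| Realizable loss | $O_{\mathcal H}(\sqrt{\log m/m})$ | $O(v/m)$ |
| Agnostic excess loss | not treated | $O(\sqrt{v/m})$ |
| Divergence | $O_{\mathcal H}(\log m)$ on realizable samples | $O(d\log m)$ on all samples, and $\Theta(\log\omega_m^\star)$ for large $m$ |
| Boosting | $O(b\gamma^{-3}\log m)$ in KL | $O(b\gamma^{-2}\log m)$ in $D_\infty$ |

Our last result, which contains the main new construction, answers the question of [AMSY24].

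**Theorem (Informal Version of Theorem 2.3).** *Among classes with $\mathrm{CD}^\star\le10$ and Littlestone dimension at most $2$, the polynomial degree of $\omega_m^\star$ is unbounded. So is the optimal coefficient of $\log m$ in the divergence.*

**Remark.** As in [AMSY24], on which [MSS23] builds, domains are countable throughout. This avoids questions of measurability. We do not consider computational efficiency, and we have not optimized the constant $10$.

### 1.2 Related Works

The closest works are [MSS23] and [AMSY24]. Campbell, Ibaibarriaga and Reyzin [CIR26] recently answered other questions from [AMSY24], about which properties of a class can be recovered from its contradiction graphs. We know of no earlier answer to the question about the degree.

Beimel, Nissim and Stemmer [BNS19] introduced the representation dimension and showed that it determines the sample complexity of pure DP learning. Feldman and Xiao [FX15] related it to one-way communication through a minimax argument. Lemmas A.2 and A.3 adapt their argument, and standard majority amplification, to divergence balls. The estimate $\log\omega_m^\star=O(d\log m)$ is implicit in these works.

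A fast-rate PAC-Bayes inequality would already improve the loss of the learner in [MSS23] to $O_{\mathcal H}(\log m/m)$. To remove the logarithm and reduce the class-dependent constant to $v$, we use the analysis of majorities of three by Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [AHLZ24].

Ramsey theory has been used for lower bounds in private learning [ALMM19, FHM+24] and in constant-cost communication [FHHH24]. We use the Ramsey theorem for Steiner systems of Bhat, Nešetřil, Reiher and Rödl [BNRR18]. Extracting invariant objects from a Ramsey property is an idea familiar from Kechris, Pestov and Todorcevic [KPT05]. Our use of gluing and Cauchy–Schwarz is in the spirit of reflection positivity for graph parameters [FLS07].

## 2 Technical Overview

We now state the results in full and outline their proofs. Definitions are in Section 3 and proofs are in the appendices.

Throughout, $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has at least two members, and
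$$v=\mathrm{VC}(\mathcal H),\qquad d=1+\mathrm{RepDim}(\mathcal H),\qquad w_m=\ln\omega_m^\star(\mathcal H).$$
The letter $C$ denotes a universal constant whose value may change between occurrences.

### 2.1 Sharp Equivalences between DI Notions of Stability

**Theorem 2.1 (Sharp DI Equivalences).** *The following conditions on $\mathcal H$ are equivalent.*

1. *$\mathcal H$ is pure DP learnable.*
2. *$\mathrm{CD}^\star(\mathcal H)<\infty$.*
3. *There are a prior $\mathcal P$, a number $b<\infty$ and $\gamma\in(0,\frac12]$ such that every realizable $\mathcal D$ admits a distribution $\mathcal Q$ over hypotheses with $\mathrm{KL}(\mathcal Q\|\mathcal P)\le b$ and $L_{\mathcal D}(\mathcal Q)\le\frac12-\gamma$.*
4. *$\mathcal H$ has a PAC learner $A$ that is DI $D_\alpha$-stable for all $\alpha\in[1,\infty]$ simultaneously.*

*When they hold, $v$ and $d$ are finite. The rule $A$ in Item 4 and its prior $\mathcal P^\star$ can then be chosen so that for all $m\ge1$:*

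- *(i) For every sample $S$ of size $m$, almost every $h\sim A(S)$ satisfies $L_S(h)\le\min_{c\in\mathcal H}L_S(c)$. In particular, $A$ interpolates realizable samples.*
- *(ii) For every sample $S$ of size $m$ and every $\alpha\in[1,\infty]$,*
$$D_\alpha(A(S)\|\mathcal P^\star)\le Cd\ln(2m).$$
*If $m\ge Cd^2$, then also $D_\alpha(A(S)\|\mathcal P^\star)\le Cw_m$.*
- *(iii) For realizable $\mathcal D$, $\ \mathbb E_{S\sim\mathcal D^m}L_{\mathcal D}(A(S))\le Cv/m$. For arbitrary $\mathcal D$,*
$$\mathbb E_{S\sim\mathcal D^m}L_{\mathcal D}(A(S))\le\inf_{c\in\mathcal H}L_{\mathcal D}(c)+C\sqrt{v/m}.$$

*The bound $Cw_m$ is optimal for every class, in the following sense.*

- *(iv) Let $a\in(0,1]$ and $m^a\ge144$. Suppose a rule $A'$ and a prior $\mathcal P'$ satisfy, for every realizable $\mathcal D$,*
$$\mathbb E_{S\sim\mathcal D^m}L_{\mathcal D}(A'(S))\le m^{-a}\quad\text{and}\quad\Pr_{S\sim\mathcal D^m}\big[\mathrm{KL}(A'(S)\|\mathcal P')\le b'\big]\ge\tfrac12 .$$
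*Then $b'\ge a\,w_m/12$.*

For $m\ge v\ge2$, the rates in (iii) are optimal even without a stability requirement [SB14].

Item 3 follows from the existence of any DI KL-stable PAC learner: fix a large $m$ and apply Markov's inequality to the loss. So the theorem contains the equivalences of [MSS23].

**Remark.** The range $\alpha\ge1$ cannot be extended. Mix the output of any PAC learner with an arbitrary prior, giving the prior weight $1/m$. For $\alpha\in(0,1)$, the resulting rule has $D_\alpha\le\frac{\alpha}{1-\alpha}\ln m$. This applies to thresholds on $\mathbb N$, which are not privately learnable [ALMM19].

#### 2.1.1 Proof Idea for Theorem 2.1

We separate learning from stabilization. By a minimax argument, each $c\in\mathcal H$ can be imitated by a random hypothesis whose law is close to a fixed prior and which agrees with $c$ at each point with probability $1-O(1/m)$.

We first run an optimal interpolating learner that outputs a majority of three members of $\mathcal H$. We then replace each member by its imitation and condition on preserving all predictions on the sample. This adds at most $1/m$ to the loss. The lower bound applies the same minimax argument to an arbitrary stable learner.

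### 2.2 Stability Boosting

**Theorem 2.2 (Optimal Stability Boosting).** *If Item 3 of Theorem 2.1 holds with parameters $b$ and $\gamma$, then $d\le6b/\gamma^2$. Consequently, the learner of Theorem 2.1 satisfies*
$$D_\infty(A(S)\|\mathcal P^\star)\le Cb\gamma^{-2}\ln(2m)$$
*on every sample of size $m$.*

The boosting theorem of [MSS23] assumes a weak learner with expected loss at most $\frac12-\gamma$ and expected KL divergence at most $b$. By convexity, the average posterior of such a learner satisfies Item 3. Remark C.8 shows that the order $b\gamma^{-2}\log m$ cannot be improved.

#### 2.2.1 Proof Idea for Theorem 2.2

We amplify the advantage to a constant while still measuring divergence by KL, at a cost of $O(\gamma^{-2})$. Only then do we pass to a lower bound on prior mass. At constant advantage, this passage costs only a constant factor.

### 2.3 The Fractional Clique Dimension Does Not Bound the Divergence

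**Theorem 2.3 (Unbounded Degree).** *For every integer $k\ge3$ there is a class $\mathcal H_k$ over a countable domain such that:*

1. *$\mathrm{CD}^\star(\mathcal H_k)\le10$, and the VC and Littlestone dimensions of $\mathcal H_k$ are at most $2$.*
2. *For every $m\ge2k$,*
$$\lfloor m/k\rfloor^{k/2}\le\omega_m^\star(\mathcal H_k)\le(em/k)^k .$$
3. *$1+\mathrm{RepDim}(\mathcal H_k)=\Theta(k)$.*

Combining this with Theorem 2.1(iv), for large $m$ every learner for $\mathcal H_k$ with expected loss at most $m^{-1/3}$ needs a divergence bound of at least $\frac{k}{72}\ln\lfloor m/k\rfloor$. Hence the bound $Cd\ln(2m)$ is tight on these classes, and $d$ cannot be replaced by any function of the fractional clique, Littlestone and VC dimensions.

#### 2.3.1 Proof Idea for Theorem 2.3

Domain points are sets, called *blocks*, and any two blocks share at most one *atom*. A hypothesis labels $k$ pairwise intersecting blocks positively. Every other block meets at most two of them.

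Consider a realizable sample of size $m$ with roughly balanced labels. It has quadratically many intersections between positive blocks, but only linearly many between positive and negative blocks. A prior that slightly correlates intersecting blocks therefore beats independent fair coins. A small bias handles unbalanced samples. This bounds $\mathrm{CD}^\star$.

For the lower bound, imagine that each label were a function of independent variables attached to the atoms of its block, and that each block were positive with probability $\rho$. Finner's inequality [Fin92] would then bound the probability that all $k$ blocks are positive by $\rho^{k/2}$.

A general prior need not have this form. We use Ramsey theory to make the prior invariant, and then recover the exponent $k/2$ by repeated gluing and Cauchy–Schwarz.

## 3 Preliminaries

### 3.1 Divergences

Logarithms are natural. If $\mathcal Q$ and $\mathcal P$ have densities $q$ and $p$, their Rényi divergence is
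$$D_\alpha(\mathcal Q\|\mathcal P)=\frac1{\alpha-1}\ln\int q^\alpha p^{1-\alpha}.$$
At the endpoints, $D_1=\mathrm{KL}$, and $D_\infty(\mathcal Q\|\mathcal P)\le b$ means that $\mathcal Q\le e^b\mathcal P$ as measures.

We use standard facts from [vEH14]. The divergence $D_\alpha$ is nondecreasing in $\alpha$, is additive over products, and satisfies data processing. KL is convex and weakly lower semicontinuous, and it satisfies Pinsker's inequality.

Data processing applied to an event $E$ gives
$$\mathrm{KL}(\mathcal Q\|\mathcal P)\ge\mathcal Q(E)\ln\frac1{\mathcal P(E)}-H(\mathcal Q(E)),\tag{1}$$
where $H\le\ln2$ is the binary entropy function.

### 3.2 Learning Theory

We write $L_S$ and $L_{\mathcal D}$ for empirical and population zero-one loss, and $L_{\mathcal D}(\mathcal Q)=\mathbb E_{h\sim\mathcal Q}L_{\mathcal D}(h)$. Let $\mathrm{Cons}(S)=\{h\in\{0,1\}^{\mathcal X}:L_S(h)=0\}$. A sample is *realizable* if $\mathrm{Cons}(S)$ meets $\mathcal H$. A population is *realizable* if $\inf_{c\in\mathcal H}L_{\mathcal D}(c)=0$.

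Priors and posteriors are Borel probability measures on the compact metrizable space $\{0,1\}^{\mathcal X}$. They need not be supported on $\mathcal H$. A *learning rule* maps samples to posteriors. It is a *PAC learner* if its expected loss tends to zero uniformly over realizable populations.

Since $\mathcal X$ is countable, both $L_S$ and $L_{\mathcal D}$ are continuous. Replacing $\mathcal H$ by its closure therefore changes nothing in Theorems 2.1 and 2.2, and in their proofs we assume $\mathcal H$ is closed. Every realizable population is then labeled by some $c\in\mathcal H$.

**Theorem 3.1 ([AHLZ24, Section 2]).** *Let $\mathcal D$ be labeled by $c\in\mathcal H$. Let $R$ be a deterministic rule returning a member of $\mathcal H$ consistent with its realizable input. For independent $S,S'\sim\mathcal D^n$ and $(x,y)\sim\mathcal D$,*
$$\Pr\big[R(S)(x)\ne y\ \text{ and }\ R(S')(x)\ne y\big]\le Cv/n.$$

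### 3.3 Definitions of Stability

A rule $A$ is *DI $D_\alpha$-stable* [MSS23] if there are a prior $\mathcal P$ and functions $f(m)=o(m)$ and $\beta(m)=o(1)$ such that, for all $\mathcal D$ and $m$,
$$\Pr_{S\sim\mathcal D^m}\big[D_\alpha(A(S)\|\mathcal P)\le f(m)\big]\ge1-\beta(m).$$

A class is *pure DP learnable* if it has a PAC learner with $A(S)\le e\cdot A(S')$ whenever $S$ and $S'$ differ in one example.

### 3.4 Dimensions

We use the dual description of the *fractional clique number* from [AMSY24]:
$$\frac1{\omega_m^\star}=\sup_{\mathcal P}\ \inf_{S}\ \mathcal P(\mathrm{Cons}(S)).\tag{2}$$
Here $\mathcal P$ ranges over priors and $S$ over realizable samples of size $m$. Samples may contain repetitions, so $\omega_m^\star$ is nondecreasing. Independent fair coins show that $\omega^\star_m\le2^m$. The *fractional clique dimension* is $\mathrm{CD}^\star(\mathcal H)=\sup\{m:\omega_m^\star=2^m\}$.

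The *representation dimension* $\mathrm{RepDim}(\mathcal H)$ is $\ln N$ for the least $N$ with the following property. There is a random list of $N$ hypotheses such that, for every realizable $\mathcal D$, the list contains a hypothesis of loss at most $\frac14$ with probability at least $\frac34$.

**Theorem 3.2 ([BNS19, AMSY24]).** *Pure DP learnability, finiteness of $\mathrm{RepDim}$, and finiteness of $\mathrm{CD}^\star$ are equivalent.*

## A Proof of Theorem 2.2 (Stability Boosting)

### A.1 Preliminaries on Simulations

**Definition A.1.** Let $\alpha\in\{1,\infty\}$. An *$(\alpha,b,\varepsilon)$-simulation* of $\mathcal H$ consists of a prior $\mathcal P$ and distributions $(\mathcal Q_c)_{c\in\mathcal H}$ such that
$$D_\alpha(\mathcal Q_c\|\mathcal P)\le b\qquad\text{and}\qquad\Pr_{h\sim\mathcal Q_c}[h(x)\ne c(x)]\le\varepsilon\quad\text{for all }x\in\mathcal X.$$

**Lemma A.2 (Minimax).** *Fix a prior $\mathcal P$ and $\alpha\in\{1,\infty\}$. Suppose every finitely supported realizable $\mathcal D$ admits $\mathcal Q$ with $D_\alpha(\mathcal Q\|\mathcal P)\le b$ and $L_{\mathcal D}(\mathcal Q)\le\varepsilon$. Then $\mathcal H$ has an $(\alpha,b,\varepsilon)$-simulation.*

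*Proof.* The set $\mathcal K=\{\mathcal Q:D_\alpha(\mathcal Q\|\mathcal P)\le b\}$ is convex and weakly compact. Fix $c\in\mathcal H$ and a finite nonempty $Y\subseteq\mathcal X$. As $\mathcal Q$ ranges over $\mathcal K$, the vectors $(\Pr_{\mathcal Q}[h(x)\ne c(x)])_{x\in Y}$ form a compact convex set.

Suppose this set misses $(-\infty,\varepsilon]^Y$. A strictly separating hyperplane then has a nonnegative normal. Normalizing it gives a population on $Y$, labeled by $c$, on which every $\mathcal Q\in\mathcal K$ has loss greater than $\varepsilon$. This contradicts the assumption.

Thus the closed sets $\{\mathcal Q\in\mathcal K:\Pr_{\mathcal Q}[h(x)\ne c(x)]\le\varepsilon\}$, for $x\in\mathcal X$, have the finite intersection property. Choose $\mathcal Q_c$ in their intersection. ∎

**Lemma A.3 (Amplification).** *If $\varepsilon\le\frac12$ and $j$ is odd, then an $(\alpha,b,\varepsilon)$-simulation yields an $\big(\alpha,\,jb,\,(4\varepsilon(1-\varepsilon))^{j/2}\big)$-simulation.*

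*Proof.* Replace $\mathcal P$ and each $\mathcal Q_c$ by the law of the pointwise majority of $j$ independent draws. Additivity and data processing bound the divergence by $jb$.

Suppose one draw errs at $x$ with probability $p\le\varepsilon$. Each of the at most $2^j$ patterns with more than $j/2$ errors has probability at most $(p(1-p))^{j/2}\le(\varepsilon(1-\varepsilon))^{j/2}$. ∎

### A.2 Proof

By Lemma A.2, $\mathcal H$ has a $(1,b,\frac12-\gamma)$-simulation. Since $\gamma^{-2}\ge4$, there is an odd $j$ with $1.1\gamma^{-2}\le j\le2\gamma^{-2}$. For this $j$,
$$(1-4\gamma^2)^{j/2}\le e^{-2.2}<\tfrac18 .$$
Lemma A.3 therefore gives a $(1,2b/\gamma^2,\frac18)$-simulation $(\mathcal P',(\mathcal Q_c))$.

Let $\mathcal D$ be labeled by $c\in\mathcal H$, and let $E=\{h:L_{\mathcal D}(h)\le\frac14\}$. Markov's inequality gives $\mathcal Q_c(E)\ge\frac12$. By (1),
$$\mathcal P'(E)\ge\tfrac14e^{-4b/\gamma^2}.$$
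A list of $\lceil6e^{4b/\gamma^2}\rceil$ independent draws from $\mathcal P'$ misses $E$ with probability at most $e^{-3/2}<\frac14$. Hence
$$d\le1+\ln7+4b/\gamma^2\le3+4b/\gamma^2 .$$

To absorb the additive constant, take a point $x$ on which two members of $\mathcal H$ disagree. Apply Item 3 to the point masses at $(x,0)$ and $(x,1)$. The two resulting distributions give the event $\{h(x)=1\}$ probabilities that differ by at least $2\gamma$. One of them is therefore at total variation distance at least $\gamma$ from $\mathcal P$, and Pinsker's inequality gives $b\ge2\gamma^2$. It follows that $d\le6b/\gamma^2$.

The divergence bound now follows from Lemma B.3 below, whose only assumption is $d<\infty$. ∎

## B Proof of Theorem 2.1 (Sharp DI Equivalences)

*Proof of Theorem 2.1.* By Theorem 3.2, Items 1 and 2 are each equivalent to $d<\infty$. The remaining implications are
$$\text{Item 3}\ \overset{\text{Appendix A}}{\Longrightarrow}\ d<\infty\ \overset{\text{Lemma B.3}}{\Longrightarrow}\ \text{Item 4}\ \Longrightarrow\ \text{Item 3}.$$
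For the last one, fix $m$ at which the expected loss is at most $\frac1{16}$ and $\beta(m)\le\frac12$. For each realizable $\mathcal D$, Markov's inequality and a union bound give a sample $S$ with $L_{\mathcal D}(A(S))\le\frac14$ and $\mathrm{KL}(A(S)\|\mathcal P)\le f(m)$.

Lemma B.3 also proves (i)–(iii), and Lemma B.4 proves (iv). ∎

### B.1 Simulations and the Fractional Clique Number

**Lemma B.1.** *For every $m\ge1$:*

- *(a) $\omega_m^\star\ge\min\{|\mathcal H|,m+1\}$. In particular, $w_m\ge\ln2$.*
- *(b) $\mathcal H$ has an $(\infty,\,w_m+1,\,(w_m+1)/m)$-simulation.*
- *(c) If $d<\infty$, then $\mathcal H$ has an $(\infty,\,Cd\ln(2m),\,\frac1{6m})$-simulation, and $w_m\le Cd\ln(2m)$.*
- *(d) If $m\ge Cd^2$, then $\mathcal H$ has an $(\infty,\,7(w_m+1),\,\frac1{6m})$-simulation.*

*Proof.* (a) Any $n$ distinct functions are distinguished by at most $n-1$ points: repeatedly add a point that separates two functions not yet distinguished. With $n=\min\{|\mathcal H|,m+1\}$, this gives $n$ realizable samples of size $m$ whose sets $\mathrm{Cons}(S)$ are disjoint. Now apply (2).

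(b) By (2), some prior $\mathcal P$ has $\mathcal P(\mathrm{Cons}(S))\ge\frac34e^{-w_m}$ for all realizable $S$ of size $m$. For realizable $\mathcal D$, averaging over $S\sim\mathcal D^m$ gives
$$\mathbb E_{h\sim\mathcal P}(1-L_{\mathcal D}(h))^m\ge\tfrac34e^{-w_m}.$$
Hypotheses outside $E=\{h:L_{\mathcal D}(h)\le(w_m+1)/m\}$ contribute at most $e^{-w_m-1}$. Hence
$$\mathcal P(E)\ge\left(\tfrac34-\tfrac1e\right)e^{-w_m}\ge e^{-w_m-1}.$$
Apply Lemma A.2 with $\mathcal Q=\mathcal P(\cdot\mid E)$.

(c) Let $\mathcal P$ be the law of a uniformly chosen member of the random list defining $\mathrm{RepDim}$. For realizable $\mathcal D$, the event $\{L_{\mathcal D}\le\frac14\}$ has prior mass at least $\frac34e^{-\mathrm{RepDim}(\mathcal H)}\ge e^{-d}$. Conditioning on it and applying Lemma A.2 gives an $(\infty,d,\frac14)$-simulation. Lemma A.3 with $j=O(\ln(2m))$ gives the claimed simulation.

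In that simulation, $\mathcal Q_c(\mathrm{Cons}(S))\ge\frac56$ for every $S$ of size $m$ labeled by $c$. Its prior therefore gives $\mathrm{Cons}(S)$ mass at least $\frac56e^{-Cd\ln(2m)}$, which bounds $w_m$.

(d) By (c), if $m\ge Cd^2$ with $C$ large enough, then $(w_m+1)/m\le\frac18m^{-1/3}$. Apply Lemma A.3 to (b) with $j=7$. The resulting error is at most $(\frac12m^{-1/3})^{7/2}\le\frac1{6m}$. ∎

If $d<\infty$, then $\omega_m^\star$ grows polynomially by (c). A shattered set of size $m$ forces $\omega^\star_m=2^m$, so $v<\infty$.

### B.2 Finite Representation Dimension $\Longrightarrow$ Optimal Stable Learning

**Lemma B.2.** *If $v<\infty$, there is a deterministic rule $B$ that always outputs a majority of three members of $\mathcal H$ and satisfies (i) and (iii).*

*Proof.* Fix an empirical risk minimizer $R$ over $\mathcal H$ that depends only on the multiset of its examples.

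If $S$ is not realizable, set $c_1=c_2=c_3=R(S)$. Otherwise, let $S_1,S_2,S_3$ be the first three consecutive segments of $S$ of length $n=\lfloor m/3\rfloor$, and let $c_i$ be the output of $R$ on $S$ with segment $S_i$ removed. In both cases, output $B(S)=\mathrm{Maj}(c_1,c_2,c_3)$.

Property (i) is immediate for nonrealizable $S$. For realizable $S$, each example is withheld from at most one $c_i$, so the majority labels it correctly.

Let $\mathcal D$ be labeled by $c\in\mathcal H$. We may assume $m\ge3$, since the bound is trivial otherwise. Condition on the examples $T$ outside $S_1$ and $S_2$. Then $c_1$ and $c_2$ are the outputs of the same rule $S'\mapsto R(S'\cup T)$ on the independent samples $S_2$ and $S_1$. This rule is consistent on samples labeled by $c$, and we may redefine it to equal $R$ on all other samples.

By Theorem 3.1, both $c_1$ and $c_2$ err on a fresh example with probability at most $Cv/n$. Summing over the three pairs gives the realizable bound in (iii).

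Finally, majorities of three members of $\mathcal H$ form a class of VC dimension $O(v)$. The expected uniform deviation between empirical and population loss on that class is $O(\sqrt{v/m})$ [SB14]. Together with (i), this gives the agnostic bound. ∎

**Lemma B.3.** *If $d<\infty$, then some rule $A$ and prior $\mathcal P^\star$ satisfy (i)–(iii).*

*Proof.* **The prior.** For $m\ge1$, Lemma B.1(c,d) gives an $(\infty,b_m,\frac1{6m})$-simulation $(\mathcal R_m,(\mathcal Q_{m,c}))$ with $b_m\le Cd\ln(2m)$. When $m\ge Cd^2$, we choose the better of the two simulations, so that also $b_m\le7(w_m+1)$.

Let $\mathcal P_m$ be the law of the majority of three independent draws from $\mathcal R_m$. If $\mathcal H$ is finite, let $\mathcal P_0$ be the law of the majority of three independent uniform members of $\mathcal H$. Otherwise choose $\mathcal P_0$ arbitrarily. Set
$$\mathcal P^\star=\sum_{m\ge0}\frac{\mathcal P_m}{(m+1)(m+2)} .$$

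**The rule.** Given $S$ of size $m$, compute $g=B(S)=\mathrm{Maj}(c_1,c_2,c_3)$.

If $m\ge|\mathcal H|$, output $g$. By Lemma B.1(a),
$$D_\infty(A(S)\|\mathcal P^\star)\le\ln2+3\ln|\mathcal H|\le4w_m .$$

If $m<|\mathcal H|$, let $\mathcal Q$ be the law of $\mathrm{Maj}(h_1,h_2,h_3)$ for independent $h_i\sim\mathcal Q_{m,c_i}$. Then $\mathcal Q\le e^{3b_m}\mathcal P_m$, and
$$\Pr_{h\sim\mathcal Q}[h(x)\ne g(x)]\le\tfrac1{2m}\qquad\text{for every }x.$$
So the event that $h$ agrees with $g$ on all points of $S$ has probability at least $\frac12$. Let $A(S)$ be $\mathcal Q$ conditioned on this event. Using Lemma B.1(a) again,
$$D_\infty(A(S)\|\mathcal P^\star)\le3b_m+\ln\big(2(m+1)(m+2)\big)\le3b_m+4\ln(m+1)\le3b_m+4w_m .$$

**The guarantees.** The two divergence estimates give (ii), by the bounds on $b_m$, the inequalities $\ln 2\le w_m\le Cd\ln(2m)$, and monotonicity in $\alpha$.

In both cases the output agrees with $g$ on $S$, which gives (i). It disagrees with $g$ at any fixed point with probability at most $1/m$. Hence $L_{\mathcal D}(A(S))\le L_{\mathcal D}(g)+1/m$ for every $\mathcal D$, and (iii) follows from Lemma B.2. ∎

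### B.3 The Lower Bound on the Divergence

**Lemma B.4.** *Statement (iv) of Theorem 2.1 holds.*

*Proof.* Put $\varepsilon=m^{-a}\le\frac1{144}$. For realizable $\mathcal D$, the loss of $A'(S)$ exceeds $3\varepsilon$ with probability at most $\frac13$. Some posterior therefore has loss at most $3\varepsilon$ and KL divergence at most $b'$. Lemma A.2 gives a $(1,b',3\varepsilon)$-simulation.

Apply Lemma A.3 with an odd $j\in[8/a,10/a]$. The resulting simulation $(\mathcal P,(\mathcal Q_c))$ has divergence at most $10b'/a$ and error at most
$$(12\varepsilon)^{j/2}\le\varepsilon^{j/4}\le m^{-2}.$$
If $S$ has size $m$ and is labeled by $c$, then $\mathcal Q_c(\mathrm{Cons}(S))\ge1-\frac1m\ge\frac{143}{144}$. By (1),
$$\frac{10b'}a\ge0.99\ln\frac1{\mathcal P(\mathrm{Cons}(S))}-0.05 .$$
Take the supremum over $S$ and use (2). Since $w_m\ge\ln2$, we get $10b'/a\ge0.99w_m-0.05\ge0.9w_m$. Thus $b'\ge aw_m/12$. ∎

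## C Proof of Theorem 2.3 (Unbounded Degree)

### C.1 Preliminaries on Steiner Systems

Fix $k\ge3$ and put $r=k-1$. A *system* $G$ consists of a finite set $V(G)$ of *atoms* and a family $E(G)$ of $r$-element subsets, called *blocks*, such that distinct blocks share at most one atom.

A system $G'$ is a *strong subsystem* of $G$ if $V(G')\subseteq V(G)$, $E(G')\subseteq E(G)$, and every block in $E(G)\setminus E(G')$ has at most one atom in $V(G')$. This relation is transitive. A *strong embedding* is an isomorphism onto a strong subsystem, and its image is a *strong copy*.

An *ordered system* also carries a linear order on its atoms, which its embeddings must preserve.

**Theorem C.1 ([BNRR18, Theorem 1.8], with $t=2$).** *For ordered systems $O,U$ and a positive integer $q$, there is an ordered system $R$ with the following property. For every $q$-coloring of the strong copies of $O$ in $R$, there is a strong copy of $U$ in $R$ all of whose strong copies of $O$ have the same color.*

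We write $M_n$ for the *matching*, the system formed by $n$ disjoint blocks and their atoms.

### C.2 The Construction

Let $F$ be the system whose atoms are the two-element subsets of $[k]$ and whose $i$-th block consists of the pairs containing $i$. It has $k$ blocks. Any two of them share exactly one atom, and every atom lies in exactly two blocks.

Choose pairwise disjoint representatives of all isomorphism types of systems. Let $\mathcal X$ be the countable set of all their blocks, and define
$$\mathcal H_k=\{\mathbf 1_{E(F')}:F'\text{ is a strong copy of }F\text{ in one of the representatives}\}.$$

**Lemma C.2.** *The Littlestone dimension of $\mathcal H_k$, and hence its VC dimension, is at most $2$.*

*Proof.* Suppose strong copies $F'$ and $F''$ share two blocks. Every other block of $F'$ meets these two blocks in two distinct atoms, and both atoms lie in $V(F'')$. That block therefore belongs to $F''$, so $F'=F''$.

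Thus two distinct positive examples determine the target. An online learner that predicts $0$ on unseen points until it has found two positives makes at most two mistakes. ∎

### C.3 The Fractional Clique Dimension Is at Most 10

**Lemma C.3.** *For every $m\ge11$, $\ \omega_m^\star(\mathcal H_k)<2^m$.*

*Proof.* Put $\theta=(m+3)/4$, and let $\eta>0$ be sufficiently small in terms of $k$ and $m$. Attach an independent uniform sign $\xi_a$ to every atom $a$, and set
$$u(x)=\eta\sum_{a\in x}\xi_a-\theta\eta^2 .$$
Given the signs, label the blocks independently, with $\Pr[h(x)=1]=\frac12(1+u(x))$. Let $\mathcal P$ be the law of $h$.

Let $S$ be a realizable sample of size $m$. If $S$ has fewer than $m$ distinct points, then for small $\eta$,
$$\mathcal P(\mathrm{Cons}(S))\ge2^{-(m-1)}(1-O_{k,m}(\eta))\ge\tfrac32\cdot2^{-m}.$$

Otherwise, let $x_1,\dots,x_m$ be its points. Put $\sigma_i=1$ if $x_i$ is labeled $1$, and $\sigma_i=-1$ otherwise. We have $\mathbb E\,u(x)=-\theta\eta^2$ and $\mathbb E\,u(x)u(x')=\eta^2|x\cap x'|+\theta^2\eta^4$. Therefore
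$$2^m\,\mathcal P(\mathrm{Cons}(S))=\mathbb E\prod_{i=1}^m(1+\sigma_iu(x_i))=1+\eta^2\Phi(S)+O_{k,m}(\eta^3),$$
where the remainder is uniform in $S$ and
$$\Phi(S)=\sum_{i<j}\sigma_i\sigma_j|x_i\cap x_j|-\theta\sum_i\sigma_i .$$

Let $F'$ be a strong copy of $F$ that realizes $S$, and let $p$ be the number of positive examples. We bound the first sum by type of pair.

- Each pair of positive blocks contributes $1$.
- Each pair of negative blocks contributes at least $0$.
- A negative block has at most one atom in $V(F')$, so it meets at most two positive blocks. Mixed pairs therefore contribute at least $-2(m-p)$ in total.

It follows that
$$\Phi(S)\ge\binom p2-2(m-p)-\theta(2p-m)=\frac12\Big(p-\frac m2\Big)^2+\frac{m(m-10)}8>1 .$$
For small $\eta$, every realizable $S$ of size $m$ thus satisfies $\mathcal P(\mathrm{Cons}(S))\ge2^{-m}(1+\eta^2/2)$. The lemma follows from (2). ∎

### C.4 From Priors to Invariant Families

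An *invariant family* assigns to each system $G$ a distribution $\pi_G$ on $\{0,1\}^{E(G)}$, subject to the following condition: if $\iota:G'\to G$ is a strong embedding and $h\sim\pi_G$, then $h\circ\iota\sim\pi_{G'}$. In particular, $\pi_G$ is invariant under the automorphisms of $G$.

**Lemma C.4.** *Let $m\ge k$. Suppose a prior $\mathcal P$ satisfies $\mathcal P(\mathrm{Cons}(S))\ge p$ for every $\mathcal H_k$-realizable $S$ of size $m$. Then there is an invariant family with*
$$\pi_{F\sqcup M_{m-k}}\big(h=1\text{ on }E(F),\ h=0\text{ on }E(M_{m-k})\big)\ge p.\tag{3}$$

*Proof.* Enumerate the isomorphism types of ordered systems as $O_1,O_2,\dots$.

**Approximate invariance.** Fix $j$. Let $U_j$ be the disjoint union of $O_1,\dots,O_j$, ordered so as to extend the order on each part. For each $i\le j$, partition the simplex of distributions on $\{0,1\}^{E(O_i)}$ into finitely many cells of total variation diameter at most $1/j$. Let $q_i$ be the number of cells.

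Set $R_0=U_j$. For $i=1,\dots,j$, obtain $R_i$ by applying Theorem C.1 to $O_i$, $R_{i-1}$ and $q_i$. Identify the system underlying $R_j$ with its representative in the construction of $\mathcal X$.

Each strong copy of $O_i$ in $R_j$ has a unique order-preserving isomorphism from $O_i$. The marginal of $\mathcal P$ on the blocks of the copy is therefore a well-defined distribution on $\{0,1\}^{E(O_i)}$. Color the copy by the cell containing this marginal.

Apply the Ramsey properties of $R_j,R_{j-1},\dots,R_1$ in turn. By transitivity, this gives a strong copy of $U_j$ in which, for every $i\le j$, all strong copies of $O_i$ have one color. Let $\pi_i^{(j)}$ be the marginal of $\mathcal P$ on the $i$-th part of this copy of $U_j$.

If $i,i'\le j$ and $\iota:O_{i'}\to O_i$ is a strong embedding, then the pullback of $\pi_i^{(j)}$ along $\iota$ lies in the same cell as $\pi_{i'}^{(j)}$. These two distributions are thus within distance $1/j$.

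**Exact invariance.** By a diagonal argument, pass to a subsequence of $j$ along which $\pi_i^{(j)}$ converges for every $i$. The limits assign a distribution $\pi_{(G,<)}$ to every ordered system, and they are consistent under order-preserving strong embeddings.

Let $\pi_G$ be the average of $\pi_{(G,<)}$ over all linear orders on $V(G)$. A uniformly random order pulls back along any injection to a uniformly random order. Hence $(\pi_G)$ is an invariant family.

**The inequality.** Take any strong copy of $F\sqcup M_{m-k}$ in a representative. Its $F$-part is a strong copy of $F$, so the labeling in (3) is a realizable sample of size $m$. It therefore has $\mathcal P$-probability at least $p$. This bound is preserved under limits and averages. ∎

### C.5 An Inequality for Invariant Families

Fix an invariant family and an integer $s\ge1$.

A *marked system* is a pair $(G,\Lambda)$ with $\Lambda\subseteq E(G)$ such that every atom lies in at most two blocks of $\Lambda$. Define
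$$t(G,\Lambda)=\pi_{G\sqcup M_{s|\Lambda|}}\big(h=1\text{ on }\Lambda,\ h=0\text{ on }E(M_{s|\Lambda|})\big).$$
The labels of the blocks in $E(G)\setminus\Lambda$ are unconstrained.

Two distinct blocks of $\Lambda$ *conflict* if some block of $G$, possibly one of the two, meets both. Call $I\subseteq\Lambda$ *scattered* if it contains no conflicting pair. The blocks of a scattered set $I$ are pairwise disjoint, and every other block of $G$ has at most one atom in $\bigcup I$. So $I$ forms a strong copy of $M_{|I|}$ in $G$.

For scattered $I$, let $G^{(L)}$ be obtained from $L$ copies of $G$ by identifying their copies of the atoms in $\bigcup I$ and of the blocks in $I$. Let $\Lambda'\subseteq E(G^{(2)})$ consist of the two copies of $\Lambda\setminus I$. The blocks of $I$ remain in $G^{(2)}$, but are no longer marked.

**Lemma C.5 (Gluing).** *$G^{(L)}$ is a system, and the union of any nonempty collection of its $L$ copies of $G$ is a strong subsystem. Moreover, $(G^{(2)},\Lambda')$ is a marked system with $|\Lambda'|=2(|\Lambda|-|I|)$.*

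*Proof.* A block outside $I$ has at most one identified atom. Since $r\ge2$, its $L$ copies are distinct. Each of them meets the union of the other copies of $G$ in at most one atom. This proves the first sentence and the formula for $|\Lambda'|$.

An atom in $\bigcup I$ lies in at most one block of $\Lambda\setminus I$, and hence in at most two blocks of $\Lambda'$. Every other atom belongs to only one copy of $G$, so it also lies in at most two blocks of $\Lambda'$. ∎

**Lemma C.6 (Doubling).** *If $I$ is scattered, then*
$$t(G,\Lambda)^2\le(s+1)^{-|I|}\,t(G^{(2)},\Lambda').$$

*Proof.* Let $L\ge2$, and form
$$G^*=G^{(L)}\sqcup N_0\sqcup N_1\sqcup\dots\sqcup N_L .$$
Here $N_0$ is a matching with $s|I|$ blocks, and each of $N_1,\dots,N_L$ is a matching with $s|\Lambda\setminus I|$ blocks.

Draw $h\sim\pi_{G^*}$. Let $U$ be the indicator that $h=1$ on $I$ and $h=0$ on $N_0$. For $\ell\in[L]$, let $W_\ell$ be the indicator that $h=1$ on the $\ell$-th copy of $\Lambda\setminus I$ and $h=0$ on $N_\ell$.

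By Lemma C.5, we may apply invariance to the following strong subsystems of $G^*$.

- The $\ell$-th copy of $G$, together with $N_0$ and $N_\ell$, is a copy of $G\sqcup M_{s|\Lambda|}$. Hence $\mathbb E[UW_\ell]=t(G,\Lambda)$.
- For $\ell\ne\ell'$, the two corresponding copies of $G$, together with $N_\ell$ and $N_{\ell'}$, form a copy of $G^{(2)}\sqcup M_{s|\Lambda'|}$. Hence $\mathbb E[W_\ell W_{\ell'}]=t(G^{(2)},\Lambda')$.
- The blocks of $I$ and $N_0$ form a matching with $(s+1)|I|$ blocks. Every permutation of these blocks is induced by an automorphism of the matching. All labelings with exactly $|I|$ ones are therefore equally likely, so
$$\mathbb E[U]\le\binom{(s+1)|I|}{|I|}^{-1}\le(s+1)^{-|I|}.$$

Let $\overline W=\frac1L\sum_\ell W_\ell$. By Cauchy–Schwarz,
$$t(G,\Lambda)^2=\big(\mathbb E[U\overline W]\big)^2\le\mathbb E[U]\,\mathbb E[\overline W^2]\le(s+1)^{-|I|}\Big(t(G^{(2)},\Lambda')+\frac1L\Big).$$
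Let $L\to\infty$. ∎

**Lemma C.7.** $t(F,E(F))\le(s+1)^{-k/2}$.

*Proof.* Start with the marked system $(G_0,\Lambda_0)=(F,E(F))$. Given $(G_j,\Lambda_j)$, choose a largest scattered set $I_j$, and glue two copies along it to obtain $(G_{j+1},\Lambda_{j+1})$. Put $n_j=|\Lambda_j|$ and $z_j=n_j/2^j$. Then
$$|E(G_j)|\le2^jk,\qquad z_0=k,\qquad z_{j+1}=z_j-\frac{|I_j|}{2^j}.\tag{4}$$

We claim that $z_j\to0$. Each block of $G_j$ meets at most $2r$ marked blocks, so it accounts for at most $2r^2$ conflicting pairs. The conflict graph on $\Lambda_j$ thus has $e_j\le2r^2\cdot2^jk$ edges. If $n_j>0$, Turán's theorem gives
$$|I_j|\ge\frac{n_j^2}{n_j+2e_j}\ge\frac{n_j^2}{(1+4r^2)\,2^jk}.$$
Consequently, and trivially also when $n_j=0$,
$$0\le z_{j+1}\le z_j-\frac{z_j^2}{(1+4r^2)k}.$$
This proves the claim. By (4), it follows that $\sum_{j\ge0}|I_j|/2^j=k$.

Applying Lemma C.6 $J$ times, and using $t(G_J,\Lambda_J)\le1$, gives
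$$t(G_0,\Lambda_0)\le(s+1)^{-\sum_{j<J}|I_j|/2^{j+1}}.$$
As $J\to\infty$, the exponent tends to $-k/2$. ∎

### C.6 Proof

*Proof of Theorem 2.3.* Item 1 follows from Lemmas C.2 and C.3.

For the lower bound in Item 2, put $s=\lfloor m/k\rfloor-1\ge1$ and $m'=k(s+1)\le m$. Suppose a prior gives mass at least $p$ to $\mathrm{Cons}(S)$ for every realizable $S$ of size $m'$. Since $m'-k=sk$, Lemmas C.4 and C.7 give
$$p\le t(F,E(F))\le(s+1)^{-k/2}.$$
By (2), $\omega_m^\star\ge\omega_{m'}^\star\ge\lfloor m/k\rfloor^{k/2}$.

For the upper bound, label each point $1$ independently with probability $k/m\le\frac12$. A realizable sample of size $m$ has at most $k$ distinct positive points, so it is labeled correctly with probability at least
$$(k/m)^k(1-k/m)^{m-k}\ge\big(k/(em)\big)^k .$$

For Item 3, take $m=32k$. Item 2 gives $w_m+1\le5k$, so Lemma B.1(b) gives an $(\infty,5k,\frac14)$-simulation. Theorem 2.2 then yields $d=O(k)$. In the other direction, Item 2 and Lemma B.1(c) give
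$$\tfrac k2\ln\lfloor m/k\rfloor\le Cd\ln(2m)\qquad\text{for all }m\ge2k.$$
Letting $m\to\infty$ shows that $d=\Omega(k)$. ∎

**Remark C.8 (Tightness of Theorem 2.2).** Let $\gamma\le\frac14$, and let $\mathcal P$ label each point $1$ independently with probability $\frac12-\gamma$. For $c\in\mathcal H_k$, obtain $\mathcal Q_c$ by raising this probability to $\frac12+\gamma$ on the positive points of $c$. Do the same for members of the closure of $\mathcal H_k$, which also have at most $k$ positive points. Then $\mathcal Q_c$ errs with probability $\frac12-\gamma$ at every point, and
$$\mathrm{KL}(\mathcal Q_c\|\mathcal P)\le2k\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16k\gamma^2 .$$
So Item 3 of Theorem 2.1 holds with $b=16k\gamma^2$. By Theorems 2.1(iv) and 2.3, for large $m$ every learner for $\mathcal H_k$ with expected loss at most $m^{-1/3}$ needs divergence $\Omega(k\log m)=\Omega(b\gamma^{-2}\log m)$.
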